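\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\dom}{Dom}
\DeclareMathOperator{\inte}{Int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\newcommand{\R}{\mathbb R}

\title{A short proof of the local criterion for nonsmooth Lyapunov pairs
of first-order evolution inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adly, Hantoute and Th\'era gave a local criterion, in terms of proximal
subgradients, for Lyapunov pairs of a differential inclusion governed by a
maximally monotone operator in a Hilbert space. We prove this criterion in about
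a page, by differentiating a weighted Moreau envelope along the trajectory. Their
main theorem asserts the Lyapunov inequality for all times, and in that form it
is false. We establish the inequality up to the time at which the trajectory
leaves the region where the criterion is assumed, hence for all times if it never
leaves. Their assumptions of weak continuity, boundedness from below and nonempty
interior are not needed.

\medskip\noindent
\textbf{Keywords:} evolution differential inclusion, maximally monotone operator,
Lyapunov pair, proximal subdifferential, Moreau envelope, invariant set.

\noindent
\textbf{Mathematics Subject Classification:} 37B25, 47J35, 49J52.
\end{abstract}

\section{Introduction and notations}

Models with unilateral constraints or dry friction have nonsmooth trajectories,
and their natural energies are often nonsmooth as well. One would like to decide
from the data, without solving the system, whether such an energy decreases. Many
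of these models can be written as
\begin{equation}\label{di}
\dot x(t;y)\in f(x(t;y))-Ax(t;y)\quad\text{a.e. }t\ge0,\qquad
x(0;y)=y\in\cl(\dom A),
\end{equation}
where $A$ is a maximally monotone operator on a real Hilbert space $H$ and
$f:\cl(\dom A)\to H$ is Lipschitz with constant $L$. Given lower semicontinuous
(lsc) functions $V$ and $W\ge0$ and a number $a\ge0$, the problem is to relate
the Lyapunov inequality
\begin{equation}\label{lyap}
e^{at}V(x(t;y))+\int_0^tW(x(s;y))\,ds\le V(y)
\end{equation}
to the pointwise criterion
\begin{equation}\label{crit}
\inf_{v\in Ay}\langle\xi,f(y)-v\rangle\le-aV(y)-W(y)
\qquad\text{for all }\xi\in\partial_PV(y),
\end{equation}
in which $\partial_P$ is the proximal subdifferential.

The subject goes back to Pazy \cite{Pazy}. Kocan \& Soravia \cite{KS} described
Lyapunov pairs through a Hamilton--Jacobi inequality, understood in the viscosity
sense of Tataru and Crandall--Lions. C\^arj\u a \& Motreanu \cite{CM} used
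tangency conditions involving the semigroup of $A$. Bothe \cite{Bothe} has
recently treated nonautonomous pairs by viability in an extended state space.

Explicit criteria such as \eqref{crit} are due, in this setting, to Adly,
Hantoute \& Th\'era \cite{AHT12,AHT13,AHT16}. The proof in \cite{AHT13}
regularizes $W$ and estimates the Clarke subdifferential of the distance from a
lifted trajectory to the epigraph of $V$. A normal to the epigraph may be
horizontal, and \eqref{crit} says nothing about such normals. They have to be
approximated by nonhorizontal ones, and the passage to the limit uses the local
boundedness of $A$ on $\inte(\dom A)$. Horizontal normals also receive separate
treatment in the finite-dimensional works of Le \cite{Le} and Saoud, Th\'era \&
Dao \cite{STD}. Adly, Hantoute \& Nguyen \cite{AHN18} first prove invariance
theorems for closed sets and then deduce Lyapunov criteria. Their results cover
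functions that are not weakly lsc, which we do not consider.

Our subject is the main theorem of \cite{AHT13}, Theorem~3.1 there. It assumes
that $\inte(\co(\dom A))\ne\emptyset$, that $V$ is weakly lsc and bounded below,
and that
\begin{equation}\label{region}
\Omega:=B_{\bar\rho}(\bar y)\cap[V>\bar\lambda]\quad\text{satisfies}\quad
\Omega\cap\dom V\subset\inte(\dom A),
\end{equation}
where $\bar y\in\dom V$, $\bar\rho>0$ and $\bar\lambda<V(\bar y)$. For $V$ weakly
continuous on the ball, it states that \eqref{crit} holds on $\Omega\cap\dom V$
if and only if \eqref{lyap} holds there for all $t\ge0$. A last sentence passes
from $\inte(\dom A)$ to $\cl(\dom A)$.

\emph{Taken literally, this statement is false}: a hypothesis on $\Omega$ cannot
control a trajectory that has left $\Omega$ (Example~\ref{ex1}). The last
sentence also needs some regularity of $V$ at the boundary of $\dom A$
(Example~\ref{ex2}). We prove the theorem with these two corrections. The
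equivalence is obtained up to the exit time from $\Omega$, for every weakly lsc
$V$ and every open set $\Omega$ with $\Omega\cap\dom V\subset\dom A$. Our
comments concern the arXiv text \cite{AHT13}; we have not compared it with the
journal article \cite{AHT16}.

The proof replaces the distance to the epigraph by
\[
\min_z\big\{e^{at}V(z)+ke^{-2Lt}\|x(t;y)-z\|^2\big\}.
\]
A minimizer always carries a proximal subgradient of $V$, so no horizontal case
arises. We need no subdifferential calculus, no bound on $A$, no regularization
of $W$ and no invariance theorem. The device itself is not new. Inf-convolution
with an exponential weight in time belongs to the Barron--Jensen theory of lsc
viscosity solutions \cite{BJ,Barles}, and Clarke, Ledyaev, Sontag \& Subbotin
\cite{CLSS} applied quadratic inf-convolution to control-Lyapunov functions. For
an indicator function it reduces to the classical distance argument for
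invariance \cite[Chapter~4]{CLSW}. The use of monotonicity to compare two
velocities, and the proof of necessity, are as in \cite{AHT13}. Our contribution
is to observe that this device, applied along a single trajectory, proves the
whole local criterion.

Section~\ref{s2} lists the standard facts that we use. Section~\ref{s3} contains
the theorem, its global consequences and the counterexamples. Section~\ref{s4}
derives further characterizations in finite dimensions.

\section{Notation and main tools}\label{s2}

We write $B_r(u)$ for an open ball, $\pi_S$ for the projection onto a closed
convex set $S$, and $\mathrm I_S$ for the function equal to $0$ on $S$ and to
$+\infty$ elsewhere. The proper lsc functions $V:H\to\R\cup\{+\infty\}$ form the
class $\mathcal F(H)$, and the weakly lsc ones form $\mathcal F_w(H)$. We put
$\dom V=\{z\mid V(z)<+\infty\}$ and $[V>\lambda]=\{z\mid V(z)>\lambda\}$. The
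latter set is open. Throughout, $W:H\to[0,+\infty]$ is lsc and $a\ge0$.

For $z\in\dom V$, the relation $\xi\in\partial_PV(z)$ means that, for some
$\sigma\ge0$ and all $w$ near $z$,
\[
V(w)\ge V(z)+\langle\xi,w-z\rangle-\sigma\|w-z\|^2 .
\]
Expanding the square shows that, for $u\in H$ and $\sigma>0$,
\begin{equation}\label{fermat}
z\in\dom V\text{ is a local minimizer of }V+\sigma\|u-\cdot\|^2
\quad\Longrightarrow\quad 2\sigma(u-z)\in\partial_PV(z).
\end{equation}
Since $A$ is monotone and $f$ is $L$-Lipschitz,
\begin{equation}\label{osl}
\langle u-z,p\rangle-L\|u-z\|^2\le\langle u-z,q\rangle
\qquad\text{for }p\in f(u)-Au,\ \ q\in f(z)-Az.
\end{equation}

We use the classical existence theorem for \eqref{di}; see
\cite[Chapter~III]{Brezis}, or the summary in \cite[Proposition~3.1]{AHN17}. For
$y\in\dom A$ there is a unique solution $x(\cdot;y)$, and it is Lipschitz on
bounded intervals. As $t\downarrow0$,
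\begin{equation}\label{right}
x(t;y)=y+t\,d(y)+o(t),\qquad\text{where }d(y):=f(y)-\pi_{Ay}(f(y)).
\end{equation}
Moreover,
\begin{equation}\label{flow}
\|x(t;y)-x(t;y')\|\le e^{Lt}\|y-y'\|,
\end{equation}
and for $y\in\cl(\dom A)$ the (weak) solution is defined by continuous extension.

One more fact is needed only for the corollaries. If $\inte(\co(\dom A))$ is
nonempty, then $\inte(\dom A)$ is dense in $\cl(\dom A)$ and $A$ is locally
bounded on $\inte(\dom A)$ \cite[Chapter~II]{Brezis}.

\section{Local characterization of Lyapunov pairs on an open set}\label{s3}

\begin{definition}
We call $(V,W)$ an \emph{$a$-Lyapunov pair with respect to}
$D\subset\cl(\dom A)$ if \eqref{lyap} holds for all $y\in D$ and $t\ge0$. For an
open set $\Omega$ and $y\in\Omega\cap\dom A$, the \emph{exit time} is
\[
\tau_\Omega(y):=\inf\{t\ge0\mid x(t;y)\notin\Omega\}\in(0,+\infty].
\]
\end{definition}

\begin{theorem}\label{main}
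Let $V\in\mathcal F_w(H)$, and let $\Omega\subset H$ be an open set with
$\Omega\cap\dom V\subset\dom A$. The following statements are equivalent:
\begin{itemize}
\item[\rm(i)] every $y\in\Omega\cap\dom V$ satisfies \eqref{crit};
\item[\rm(ii)] $\langle\xi,d(y)\rangle\le-aV(y)-W(y)$ for all
$y\in\Omega\cap\dom V$ and $\xi\in\partial_PV(y)$;
\item[\rm(iii)] every $y\in\Omega\cap\dom V$ satisfies \eqref{lyap} for all
finite $t\in[0,\tau_\Omega(y)]$;
\item[\rm(iv)] every $y\in\Omega\cap\dom V$ satisfies \eqref{lyap} for all
sufficiently small $t>0$.
\end{itemize}
\end{theorem}

\begin{proof}
The implications (ii)$\Rightarrow$(i) and (iii)$\Rightarrow$(iv) are clear. For
the other two, fix $y\in\Omega\cap\dom V$ and write $x(t)=x(t;y)$.

\medskip\noindent
(i)$\Rightarrow$(iii). It is enough to prove \eqref{lyap} at each time
$T\in(0,\tau_\Omega(y))$, since a finite endpoint then follows by lower
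semicontinuity and monotone convergence. As $x([0,T])$ is compact, there are
$r>0$ and a closed ball $C$ such that $B_r(x(t))\subset\Omega\cap C$ for all
$t\in[0,T]$. For integers $k\ge1$ and $t\in[0,T]$, set
\[
g_k(t,z):=e^{at}V(z)+ke^{-2Lt}\|x(t)-z\|^2,\qquad
\varphi_k(t):=\min_{z\in C}g_k(t,z).
\]
Because $C$ is weakly compact, $V$ is bounded below on $C$ and the minimum is
attained at some $z_k(t)\in\dom V$. The functions $t\mapsto e^{-at}g_k(t,z)$,
$z\in C\cap\dom V$, have a common Lipschitz constant, as $V(z)$ enters them only
as an additive constant. Hence $\varphi_k$ is Lipschitz. Also
$\varphi_k(0)\le g_k(0,y)=V(y)$.

Put $c:=V(y)+1$ and $M:=e^{2LT}\big(|c|+e^{aT}|\inf_CV|\big)$. Then
\begin{equation}\label{near}
\varphi_k(t)<c\quad\Longrightarrow\quad\|x(t)-z_k(t)\|^2\le M/k .
\end{equation}
From now on $k>M/r^2$.

\medskip\noindent
\textbf{Claim:} $\varphi_k'(t)\le-W(z_k(t))$ for almost every $t$ such that
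$\varphi_k(t)<c$.

\smallskip
Take such a $t\in(0,T)$ at which $\varphi_k$ and $x$ are differentiable and
\eqref{di} holds. Write $z=z_k(t)$ and $\kappa=ke^{-2Lt}$. By \eqref{near}, $z$
lies in $\Omega$ and in the interior of $C$, so \eqref{fermat} gives
\[
\xi:=2\kappa e^{-at}(x(t)-z)\in\partial_PV(z).
\]
The function $g_k(\cdot,z)-\varphi_k$ is nonnegative and vanishes at $t$, so its
derivative at $t$ is zero. With \eqref{osl}, this gives for every $v\in Az$
\begin{align*}
\varphi_k'(t)
&=ae^{at}V(z)+2\kappa\big(\langle x(t)-z,\dot x(t)\rangle-L\|x(t)-z\|^2\big)\\
&\le e^{at}\big(aV(z)+\langle\xi,f(z)-v\rangle\big).
\end{align*}
Taking the infimum over $v$ and using (i) at $z$, we get
$\varphi_k'(t)\le-e^{at}W(z)\le-W(z)$, as claimed.

\medskip
The Lipschitz function $\min\{\varphi_k,c\}$ has a nonpositive derivative almost
everywhere: the Claim applies where $\varphi_k<c$, and every other point is a
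maximum point. It therefore stays at or below $\varphi_k(0)<c$. Thus
$\varphi_k<c$ on all of $[0,T]$, and \eqref{near} shows that $z_k(t)\to x(t)$ for
every $t$. By the Claim, the measurable functions $-\varphi_k'$ are nonnegative
and satisfy $\liminf_k(-\varphi_k'(t))\ge W(x(t))$ almost everywhere. Finally,
\[
e^{aT}V(z_k(T))+\int_0^T(-\varphi_k'(t))\,dt
\le\varphi_k(T)-\int_0^T\varphi_k'(t)\,dt=\varphi_k(0)\le V(y).
\]
Letting $k\to\infty$, the lower semicontinuity of $V$ and Fatou's lemma give
\eqref{lyap} at time $T$.

\medskip\noindent
(iv)$\Rightarrow$(ii). Let $\xi\in\partial_PV(y)$ and let $w<W(y)$ be real. As
$t\downarrow0$ we have $V(x(t))\ge V(y)+t\langle\xi,d(y)\rangle+o(t)$ by
\eqref{right}, and $W(x(t))\ge w$ by lower semicontinuity. So \eqref{lyap} gives
\[
t\big(\langle\xi,d(y)\rangle+aV(y)+w\big)+o(t)\le0 .
\]
Divide by $t$, let $t\downarrow0$, and then let $w\uparrow W(y)$.
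\end{proof}

The set $\Omega$ in \eqref{region} is open, so the corrected main theorem of
\cite{AHT13} is a special case.

\begin{corollary}\label{source}
Let $V\in\mathcal F_w(H)$ and let $\Omega$ be as in \eqref{region}, the values
$\bar\rho=+\infty$ and $\bar\lambda=-\infty$ being allowed. Then
\[
\min_{v\in Ay}\langle\xi,f(y)-v\rangle+aV(y)+W(y)\le0
\qquad\text{for all }y\in\Omega\cap\dom V,\ \xi\in\partial_PV(y)
\]
if and only if \eqref{lyap} holds for all $y\in\Omega\cap\dom V$ and all finite
$t\in[0,\tau_\Omega(y)]$. If the trajectories starting in $\Omega\cap\dom V$
remain in $\Omega$, the equivalence holds with ``for all $t\ge0$''.
\end{corollary}

\begin{proof}
For $y\in\inte(\dom A)$ the set $Ay$ is closed, convex and bounded, so the
infimum in \eqref{crit} is attained. Apply Theorem~\ref{main}.
\end{proof}

\begin{remark}
An lsc function is weakly lsc if it is convex or if $\dim H<\infty$. These two
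cases, argued separately in \cite{AHT13}, are therefore included.
Theorem~\ref{main} also contains the local proposition that precedes the main
theorem of \cite{AHT13}, because the time $\rho(y)$ defined there is at most
$\tau_\Omega(y)$.
\end{remark}

The next result collects the conclusions that hold for all times. Part (c) is the
last sentence of \cite[Theorem~3.1]{AHT13}, with the regularity it needs made
explicit.

\begin{corollary}\label{global}
Let $V\in\mathcal F_w(H)$.
\begin{itemize}
\item[\rm(a)] In the setting of Theorem~\ref{main}, assume {\rm(i)} and let
$y\in\Omega\cap\dom V$. If $V>\max\{V(y),0\}$ on the boundary of $\Omega$, then
\eqref{lyap} holds for all $t\ge0$.
\item[\rm(b)] If $\dom V\subset\dom A$, then $(V,W)$ is an $a$-Lyapunov pair with
respect to $\cl(\dom A)$ if and only if \eqref{crit} holds on $\dom V$.
\item[\rm(c)] Assume that $\inte(\co(\dom A))\neq\emptyset$ and that
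\begin{equation}\label{reg}
\liminf_{\inte(\dom A)\ni z\to y}V(z)\le V(y)
\qquad\text{for all }y\in\cl(\dom A)\setminus\inte(\dom A).
\end{equation}
This is the case if $V$ is continuous, or weakly continuous, relative to
$\cl(\dom A)$. If $(V,W)$ is an $a$-Lyapunov pair with respect to
$\inte(\dom A)$, then it is one with respect to $\cl(\dom A)$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) If $\tau=\tau_\Omega(y)$ were finite, $x(\tau;y)$ would be a boundary point
of $\Omega$ with $V(x(\tau;y))\le e^{-a\tau}V(y)\le\max\{V(y),0\}$, which is
excluded.

(b) Take $\Omega=H$, and note that \eqref{lyap} is trivial when $V(y)=+\infty$.

(c) For $y$ as in \eqref{reg}, choose $y_n\in\inte(\dom A)$ with $y_n\to y$ and
$\lim_nV(y_n)\le V(y)$. By \eqref{flow}, $x(s;y_n)\to x(s;y)$ for every $s$. Pass
to the limit in \eqref{lyap} using lower semicontinuity and Fatou's lemma.
\end{proof}

We now show that neither correction can be omitted. In both examples $a=0$ and
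$W=0$.

\begin{example}[the exit time]\label{ex1}
Let $H=\R$, $A=0$, $f\equiv1$ and $V(z)=z^2$, with $\bar y=-2$, $\bar\rho=1$ and
$\bar\lambda=0$. All the hypotheses of \cite[Theorem~3.1]{AHT13} hold, including
weak continuity. On $\Omega=(-3,-1)$ the criterion \eqref{crit} reads $2y\le0$,
which is true. Yet $V(x(5;-2))=9>4=V(-2)$.
\end{example}

\begin{remark}
The obstruction is general. Replacing $W$ by $W+\mathrm I_{\cl\Omega}$ does not
affect statement (i), but it makes \eqref{lyap} fail as soon as the trajectory
has been outside $\cl\Omega$. In \cite{AHT13} the gap lies in the proof that the
set $E_{\varepsilon,\delta}$ is closed, where an error term is dropped for
initial points in the closed ball of radius $\rho/2$.
\end{remark}

\begin{example}[the boundary of the domain]\label{ex2}
Let $H=\R$, let $A$ be the normal cone operator of $[0,\infty)$, and let
$f\equiv1$. Put $V=0$ on $(-\infty,0]$ and $V=1$ on $(0,\infty)$. On
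$\inte(\dom A)$ the function $V$ is constant, \eqref{crit} holds, and
\eqref{lyap} holds for all $t\ge0$. But \eqref{lyap} fails at $y=0$, so
\eqref{reg} cannot be dropped.

Even for smooth $V$, the hypothesis \eqref{lyap} on $\inte(\dom A)$ in
Corollary~\ref{global}(c) cannot be replaced by \eqref{crit}. Let $H=\R^2$, let
$A$ be the normal cone operator of $\R\times[0,\infty)$, and take
$f\equiv(1,-1)$ and $V(z)=e^{z_1+2z_2}$. In the open half-plane $Az=\{0\}$ and
$\langle\nabla V,f\rangle=-V<0$. For $y=(0,1)$, however,
$x(t;y)=(t,\max\{1-t,0\})$, and $V(x(3;y))=e^3>e^2=V(y)$.
\end{example}

\section{Characterizations in finite dimensions}\label{s4}

Let $\dim H<\infty$, so that $\mathcal F(H)=\mathcal F_w(H)$. Primal and limiting
criteria of the kind considered in \cite[Section~4]{AHT13} follow from
Theorem~\ref{main} by the usual arguments. For $y\in\dom V$, put
\[
V'(y;u):=\liminf_{t\downarrow0,\ u'\to u}\frac{V(y+tu')-V(y)}{t}.
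\]
Let $\partial_LV(y)$ be the set of limits of sequences
$\xi_n\in\partial_PV(y_n)$ with $y_n\to y$ and $V(y_n)\to V(y)$.

\begin{corollary}
Let $V\in\mathcal F(H)$, and let $\Omega$ be open with
$\Omega\cap\dom V\subset\dom A$. Statements {\rm(i)--(iv)} of Theorem~\ref{main}
are equivalent to each of the following:
\begin{itemize}
\item[\rm(v)] $V'(y;d(y))\le-aV(y)-W(y)$ for all $y\in\Omega\cap\dom V$;
\item[\rm(vi)] $\inf_{v\in Ay}V'(y;f(y)-v)\le-aV(y)-W(y)$ for all
$y\in\Omega\cap\dom V$.
\end{itemize}
If $\Omega\cap\dom V\subset\inte(\dom A)$, one may also replace $\partial_P$ by
$\partial_L$ in {\rm(i)}.
\end{corollary}

\begin{proof}
Assume (iv). For real $w<W(y)$ and small $t>0$,
\[
\frac{V(x(t;y))-V(y)}{t}\le\frac{e^{-at}-1}{t}\,V(y)-e^{-at}w,
\]
and (v) follows from \eqref{right}. Clearly (v) implies (vi). Statement (vi)
implies (i), because $\langle\xi,u\rangle\le V'(y;u)$ for all
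$\xi\in\partial_PV(y)$ and $u\in H$.

Since $\partial_PV\subset\partial_LV$, it remains to deduce the limiting version
of (i) from (ii). Let $y\in\Omega\cap\dom V\subset\inte(\dom A)$ and
$\xi\in\partial_LV(y)$, with $y_n$ and $\xi_n$ as above. For large $n$, the
vectors $v_n=\pi_{Ay_n}(f(y_n))$ are bounded and satisfy
$\langle\xi_n,f(y_n)-v_n\rangle\le-aV(y_n)-W(y_n)$. The graph of $A$ is closed, so
a subsequence converges to some $v\in Ay$. As $W$ is lsc,
$\langle\xi,f(y)-v\rangle\le-aV(y)-W(y)$.
\end{proof}

\begin{corollary}
Let $S\subset\dom A$ be nonempty and closed. All trajectories starting in $S$
remain in $S$ if and only if $\inf_{v\in Ay}\langle\xi,f(y)-v\rangle\le0$ for
every $y\in S$ and every proximal normal $\xi\in\partial_P\mathrm I_S(y)$.
\end{corollary}

\begin{proof}
Apply Corollary~\ref{global}(b) with $V=\mathrm I_S$, $W=0$ and $a=0$.
\end{proof}

\end{document}
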